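# Memoryless Algorithmic Collusion: One Stands Still, the Other Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Xu and Zhao that the Nash state is the only stochastically stable state of memoryless Q-learning in Bertrand-style games. For a player who does not explore, the sum of all Q-values except the largest never rises. Minimizing this sum holds her at a single action, which leaves her opponent with a one-player learning problem. The proof needs no order on absorbing states, no classification of recurrent classes and no spanning trees. It covers both the exact and the finite-precision form of the theorem, and shows that the remaining states have probability $O(\varepsilon)$ at exploration rate $\varepsilon$.

## 1 Introduction

Pricing algorithms often settle on high prices in simulations, even when they remember nothing of past play. Whether such prices survive continued exploration matters for how these simulations should be read. Xu and Zhao (2026), henceforth XZ, answer this question for a class of games containing the Prisoner's Dilemma, Bertrand competition and standard auctions. As exploration becomes rare, the stationary distribution concentrates on one state, at which both algorithms play the Nash action.

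The obstacle in proving this is that prices do not fall monotonically: an undercut can end with both players jumping back up. XZ classify the recurrent classes of greedy play and rank them by a lexicographic order with three clauses. They check that the order is transitive, show case by case that one exploration leads downward in it, and conclude with the tree theorem of Young (1993).

This paper removes the jumps at the outset. The argument has three steps. First, we keep player 1 greedy and move to a state that minimizes the sum of her non-maximal Q-values. From there, no unilateral exploration by her opponent can dislodge her greedy action. Second, player 2 tries every action against this fixed one and learns their values. This forces the fixed action to be the Nash action. Third, we exchange the roles of the players. A balance of probability flows then gives stochastic stability.

The proof, in Appendix B, uses only elementary facts about finite Markov chains. It yields Theorem 1 of XZ and its finite-precision version, their Theorem 3, without their ranking of symmetric payoffs or their monotone-entry assumption. One convention of XZ, concerning the limit of a greedy action's value, is made explicit here. With it, we obtain their bound on the grid size. Without it, we prove the theorem for a finer grid, and Appendix C shows that their bound would then not suffice.

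**Related literature.** Stochastic stability is due to Foster and Young (1990). Waltman and Kaymak (2007) and Dolgopolov (2024) apply it to Q-learning in the Prisoner's Dilemma. The closest work is XZ. Besides the theorem and the Nash neighborhood, we take three ideas from it: only one player needs to explore, a greedy action is abandoned only after its value falls, and ties are best resolved toward low actions.

The quantity we minimize has a two-action predecessor. Liu, Xu and Zhao (2026: Lemma 2) study the Prisoner's Dilemma with memory and a fixed tie priority. They use the lower of a player's two Q-values to show that, if she does not explore, her action is constant along a closed path. We extend this device to any number of actions and random tie-breaking, and use it in place of the order of XZ. The settling of a greedy payoff-assessment learner on one action appears earlier in Sarin and Vahid (1999).

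The other tools are standard. Lemma 2 is a single-mutation argument of the kind in Nöldeke and Samuelson (1993), Samuelson (1994) and Ellison (2000); see also Liu, Xu and Zhao (2026: Lemma 1). Proposition 2 is an elementary relative of the convergence theorem of Watkins and Dayan (1992). We prove both directly.

## 2 Model

Two players repeatedly play a symmetric game with actions $A=\{1,\dots,K\}$, $K\ge2$. Playing $a$ against $b$ pays $u(a,b)$.

**Assumption 1 (Game).**

(i) There is $\underline u<u(1,1)$ such that $u(a,b)=\underline u$ whenever $a>b$.

(ii) For every $a>1$, some $b$ satisfies $u(b,a)>u(a,a)$.

Every Bertrand-style game of XZ has these properties. For a discount factor $\delta\in[0,1)$, write
$$
v(a,b)=\frac{u(a,b)}{1-\delta},\qquad v=v(1,1),\qquad \ell=\underline u+\delta v .
$$

A ***state*** lists the Q-values $Q_i^a$ of both players. An action is ***greedy*** for player $i$ if it maximizes $Q_i^a$. Machine precision is described by a tolerance $r\ge0$. As in XZ, the state space $\mathcal S$ is finite and closed under updating, and
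$$
Q_i^1\ge v-r\qquad\text{on }\mathcal S,\quad i=1,2. \tag{1}
$$

**Updating rule.** When player $i$ plays $a$ against $b$, she revises only $q=Q_i^a$. The new value $q^+$ is determined by her own Q-values and by $(a,b)$. Her ***target*** is
$$
Q^*=\max\Big\{v(a,b),\ u(a,b)+\delta\max_{c\ne a}Q_i^c\Big\}. \tag{2}
$$
This is the fixed point of $q\mapsto u(a,b)+\delta\max\{q,\max_{c\ne a}Q_i^c\}$. It is constant while a profile is repeated.

**Assumption 2 (Updating).** Either $|q^+-Q^*|\le r$, or $q^+$ lies strictly between $q$ and $Q^*$.

With finite precision, a value can stop slightly too high. Call $\sigma$ a ***stall margin*** if, whenever a player repeats $a$ against $b$ forever and $a$ stays greedy, her value of $a$ is eventually at most $v(a,b)+\sigma$. Every rule has stall margin $r/(1-\delta)$, and XZ work with $\sigma=r$ (Appendix A).

**Assumption 3 (Fine grid).** We have $(2+\delta)r<u(1,1)-\underline u$, and some stall margin $\sigma$ satisfies
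$$
r+\sigma<\max_b v(b,a)-v(a,a)\qquad\text{for all }a>1 .
$$

Under Assumptions 1 and 2, this holds whenever $r$ is small enough. The next assumption is needed only to identify a single state rather than a neighborhood.

**Assumption 4 (Exactness).** If a profile is repeated forever and a player's target is $v$ or $\ell$, then the updated value equals the target from some date on.

In particular, a value that already equals such a target does not move. Appendix A derives Assumptions 2–4 from those of XZ. Assumptions 1–3 are maintained in all the lemmas and propositions.

**Lemma 1.**

(i) *Suppose that player $i$ plays $a$ infinitely often and that its targets eventually lie in $[x,y]$, where the endpoints may be infinite. Then eventually $Q_i^a\in[x-r,y+r]$.*

(ii) *If player $i$ plays $a$ against $b<a$, then $\underline u+\delta Q_i^1\le Q^*\le\underline u+\delta\max_cQ_i^c$. If in addition $a$ is greedy, then $q^+<q$.*

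## 3 Learning Dynamics and the Long-Run Outcome

### 3.1 Unperturbed Dynamics

A ***move*** is the play of one profile at one state. It is ***free*** if both actions are greedy. The unperturbed chain makes each free move with positive probability and makes no other move. The words ***recurrent*** and ***transient*** always refer to this chain. Free moves lead from every state to a recurrent one.

### 3.2 Perturbed Dynamics

The play of a non-greedy action is a ***mutation***. Let $c(s,s')\in\{0,1,2\}$ be the least number of mutations in a move from $s$ to $s'$.

**Assumption 5 (Exploration).** As $\varepsilon\to0$, the perturbed chain satisfies $P_\varepsilon(s,s')=\Theta(\varepsilon^{c(s,s')})$. If no move leads from $s$ to $s'$, then $P_\varepsilon(s,s')=0$.

A state is ***stochastically stable*** if its stationary probability has a positive limit as $\varepsilon\to0$. The ***Nash state*** $s^{NE}$ has $Q_i^1=v$ and $Q_i^a=\ell$ for both players and all $a>1$. The ***Nash neighborhood*** is
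$$
S^{NE}=\big\{s:\ |Q_i^1-v|\le r\ \text{ and }\ |Q_i^a-\ell|\le(1+\delta)r\ \text{ for all } i \text{ and } a>1\big\}.
$$

**Theorem 1.** *Let Assumptions 1–3 and 5 hold.*

(i) *Every stationary distribution $\mu_\varepsilon$ of $P_\varepsilon$ satisfies $\mu_\varepsilon(S^{NE})=1-O(\varepsilon)$.*

(ii) *If Assumption 4 also holds, then $\mu_\varepsilon$ is unique for small $\varepsilon$, and $\mu_\varepsilon(s^{NE})=1-O(\varepsilon)$. Hence $s^{NE}$ is stochastically stable and no other state is.*

**Proof sketch.** Call a move ***basic*** if it is free, or if it starts at a recurrent state and contains one mutation. Only these moves matter in the limit.

**Lemma 2.** *Suppose that no basic move leaves $B\subseteq\mathcal S$, and that basic moves lead from every state into $B$. Under Assumption 5, every stationary distribution gives mass $1-O(\varepsilon)$ to the recurrent states in $B$.*

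We apply the lemma to $B=B_1\cap B_2$, where
$$
B_i=\big\{s:\ |Q_i^a-\ell|\le(1+\delta)r\ \text{ for all }a>1\big\}.
$$
That no basic move leaves $B$ is a direct check. The next section shows how to reach $B_2$ while player 1 stays greedy. The same construction with the roles exchanged then reaches $B_1$ without leaving $B_2$.

## 4 The Standstill Path

### 4.1 Construction of the Path

Define
$$
W_i(s)=\sum_{a}Q_i^a(s)-\max_aQ_i^a(s).
$$

**Observation 1.** *When player $i$ plays a greedy action, $W_i$ does not rise. It is unchanged if and only if that action is still greedy afterwards.*

Indeed, if she plays the greedy action $a$ and the state moves from $s$ to $s'$, then
$$
W_i(s')\le\sum_{c\ne a}Q_i^c(s')=\sum_{c\ne a}Q_i^c(s)=W_i(s),
$$
with equality exactly when $a$ is greedy at $s'$. So once $W_1$ can fall no further, player 1 can keep her action forever. This gives the path we need.

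**Proposition 1.** *From every state there is an infinite path of basic moves on which player 1 always plays greedily and, for some action $a$:*

(i) *player 1 plays $a$ from some date on;*

(ii) *player 2 plays every action infinitely often;*

(iii) *$\max_bQ_2^b\le v(a,a)+\sigma$ at infinitely many dates.*

**Proposition 2.** *On any such path, $a=1$ and the state eventually lies in $B_2$.*

### 4.2 Interpretation of the Path

Each time player 1 is forced off her greedy action, $W_1$ strictly falls. It does not matter whether she moves to a higher or a lower action, so rebounds and undercuts need no separate treatment. Only her own exploration can raise $W_1$ again, which agrees with the account in XZ of why convergence is slow when both players explore.

Once player 1 stands still at $a$, player 2 learns that each action $b$ is worth at least $v(b,a)$, up to the tolerance. Yet whenever play comes to rest, it does so at $(a,a)$, where her best estimate is about $v(a,a)$. Thus $a$ is a best response to itself, and only action 1 has this property.

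## References

Dolgopolov, A. (2024). Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior* 144, 84–103.

Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies* 67, 17–45.

Foster, D. and H. P. Young (1990). Stochastic evolutionary game dynamics. *Theoretical Population Biology* 38, 219–232.

Liu, H., Z. Xu and W. Zhao (2026). Memory-based algorithmic collusion. arXiv:2612.18408.

Nöldeke, G. and L. Samuelson (1993). An evolutionary analysis of backward and forward induction. *Games and Economic Behavior* 5, 425–454.

Samuelson, L. (1994). Stochastic stability in games with alternative best replies. *Journal of Economic Theory* 64, 35–65.

Sarin, R. and F. Vahid (1999). Payoff assessments without probabilities: A simple dynamic model of choice. *Games and Economic Behavior* 28, 294–309.

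Waltman, L. and U. Kaymak (2007). A theoretical analysis of cooperative behavior in multi-agent Q-learning. *IEEE International Symposium on Approximate Dynamic Programming and Reinforcement Learning*.

Watkins, C. and P. Dayan (1992). Q-learning. *Machine Learning* 8, 279–292.

Xu, Z. and W. Zhao (2026). Memoryless algorithmic collusion: Sure to fail, slow to fall. arXiv:2409.01147, version of August 8, 2026; first posted September 2024.

Young, H. P. (1993). The evolution of conventions. *Econometrica* 61, 57–84.

## Appendix A. The Updating Rules Covered

This appendix matches our hypotheses with those of XZ. The proofs in Appendix B do not depend on it.

**The idealized rule.** In the main text of XZ, $q$ moves strictly toward $V=u(a,b)+\delta\max_cQ_i^c$ without passing it, and stays put if $q=V$. As a function of $q$, $V$ is a nondecreasing contraction with fixed point $Q^*$. Hence $V$ lies between $q$ and $Q^*$, and equals $q$ only if $q=Q^*$. This gives Assumption 2 with $r=0$. Assumption 3, with $\sigma=0$, then reduces to Assumption 1, and Assumption 4 follows from Lemma 1(i).

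**The discrete rule.** In the appendix of XZ, the grid has largest gap $\eta$ and the tolerance is $r=C\eta$. Their Assumptions 5 and 6 together are equivalent to our Assumption 2. Their Assumption 8 implies our Assumption 3 when $\sigma=r$. Their Assumption 9 places $v$ and $\ell$ on the grid, so their Assumption 10 implies our Assumption 4. Their Assumption 7 is not needed.

**Stall margins.** Let $a$ be repeated against $b$ and stay greedy. By Lemma 1(i), eventually
$$
q\le Q^*+r\le\max\{v(a,b),\,u(a,b)+\delta q\}+r .
$$
Hence $q\le v(a,b)+r/(1-\delta)$, so $r/(1-\delta)$ is a stall margin for every rule.

XZ take the fixed point of an action that stays greedy to be $v(a,b)$. They state this at the end of their Appendix A.4 and use it in their Lemma 4(i). This convention gives $\sigma=r$.

The margin $\sigma=r$ is valid for rounded Q-learning with learning rate $\alpha$. Put $\lambda=1-\alpha(1-\delta)$. The constant $C$ of XZ makes the rounding error at most $\eta/2\le(1-\lambda)r$, so a greedy action satisfies
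$$
q^+-v(a,b)-r\le\lambda\,\big(q-v(a,b)-r\big).
$$
Since $q$ takes finitely many values, eventually $q\le v(a,b)+r$.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

(i) Let $J=[x-r,y+r]$. Once the targets lie in $[x,y]$, each update either lands in $J$ or moves strictly toward a point of $J$ without passing it. So the distance from $Q_i^a$ to $J$ stays zero if it is zero, and strictly falls otherwise. It takes finitely many values, so it reaches zero.

(ii) Let $M=\max_cQ_i^c$. By (1) and Assumption 3,
$$
(1-\delta)M\ge u(1,1)-(1-\delta)r>\underline u+r .
$$
Thus $v(a,b)=\underline u/(1-\delta)\le\underline u+\delta M$. Since $a\ne1$, both bounds follow from (2). If $a$ is greedy, then $q=M>\underline u+\delta M+r\ge Q^*+r$, and either alternative in Assumption 2 gives $q^+<q$. ∎

### B.2 Proof of Lemma 2

Write $\mu=\mu_\varepsilon$, and write $x\lesssim y$ if $x\le\kappa y$ for all small $\varepsilon$, with $\kappa$ independent of $\varepsilon$ and $\mu$. The flow from $s$ to $s'$ is $F(s,s')=\mu(s)P_\varepsilon(s,s')$. By stationarity, $F(s,s')\le\mu(s')$, and the flow into any set equals the flow out of it.

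Put $w(s)=\mu(s)$ for transient $s$ and $w(s)=\varepsilon\mu(s)$ for recurrent $s$. We claim that every basic move from $s$ to $s'$ satisfies
$$
w(s)\lesssim F(s,s')\qquad\text{and}\qquad w(s)\lesssim w(s'). \tag{3}
$$
The first bound follows from Assumption 5, and it implies the second if $s'$ is transient. Suppose instead that $s'$ lies in a recurrent class $R$. The states of $R$ are linked by free moves, so their masses agree up to constant factors. This settles the case $s\in R$. If $s\notin R$, then
$$
F(s,s')\le\operatorname{inflow}(R)=\operatorname{outflow}(R)\lesssim\varepsilon\mu(R)\lesssim w(s').
$$

Free moves lead from each transient state to a recurrent one, so (3) gives $\mu(s)\lesssim\varepsilon$ for transient $s$. A move that leaves $B$ is not basic, so it has two mutations, or one mutation at a transient state. Hence
$$
\operatorname{inflow}(B)=\operatorname{outflow}(B)\lesssim\varepsilon^2 .
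$$
From $s\notin B$, follow basic moves up to the first entry into $B$. By (3), $w(s)\lesssim\operatorname{inflow}(B)\lesssim\varepsilon^2$, and so $\mu(s)\lesssim\varepsilon$. ∎

### B.3 Proof of Proposition 1

*Step 1: player 1 stands still.* Consider the states reachable from the initial one by basic moves in which player 1 is greedy. Let $Z$ consist of those that minimize $W_1$. By Observation 1:

$(*)$ a basic move from $Z$ in which player 1 is greedy ends in $Z$, and her action remains greedy.

Let $a$ be the lowest action that is greedy for player 1 somewhere in $Z$, and go to a state of $Z$ where it is. By $(*)$, she can play $a$ greedily in every later basic move.

*Step 2: play comes to rest at $(a,a)$.* Start at any state of $Z$ where $a$ is greedy for player 1. Among the states reachable by free moves in which she plays $a$, let $Y\subseteq Z$ consist of those that minimize $W_2$. We show that $(a,a)$ is the only greedy profile at each $s\in Y$.

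Let $c$ be greedy for player 2 at $s$. By Observation 1 and $(*)$, playing $(a,c)$ stays in $Y$ and keeps both actions greedy, so it can be repeated forever. If $c\ne a$, the value of the higher action would strictly fall at every repetition, by Lemma 1(ii). Since $\mathcal S$ is finite, $c=a$.

Suppose that $a'\ne a$ is also greedy for player 1 at $s$. Then $a'>a$ by the choice of $a$. By Lemma 1(ii), the free move $(a',a)$ takes $Q_1^{a'}$ below $Q_1^a$, contradicting $(*)$.

Thus no free move leaves $Y$, so $Y$ contains a recurrent state. Go there. Repeating $(a,a)$ returns to this state infinitely often, so by the definition of $\sigma$ it satisfies $\max_bQ_2^b=Q_2^a\le v(a,a)+\sigma$.

*Step 3: player 2 explores.* At this recurrent state, $(a,b)$ is a basic move for every $b$. After it, Step 2 applies again by $(*)$. Alternate Steps 2 and 3, letting $b$ cycle through $A$. ∎

### B.4 Proof of Proposition 2

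Against $a$, every target of action $b$ is at least $v(b,a)$. By Lemma 1(i), eventually $Q_2^b\ge v(b,a)-r$ for all $b$. Property (iii) gives $\max_bv(b,a)-v(a,a)\le r+\sigma$, so $a=1$ by Assumption 3.

Let $m$ be the limit superior of $\max_{b>1}Q_2^b$ along the path. Since $\mathcal S$ is finite, $m$ is eventually an upper bound for these values. Put $N=\max\{v,m\}$. The targets of action 1 are eventually at most $\max\{v,(1-\delta)v+\delta m\}\le N$. So by Lemma 1(i), all of player 2's values are eventually at most $N+r$. By Lemma 1(ii) and (1), the targets of each $b>1$ eventually lie in
$$
\big[\,\underline u+\delta(v-r),\ \underline u+\delta(N+r)\,\big]. \tag{4}
$$
Lemma 1(i) and Assumption 3 now give
$$
m\le\underline u+\delta N+(1+\delta)r<(1-\delta)v+\delta N\le N .
$$
Hence $N=v$, and (4) is the interval $[\ell-\delta r,\ell+\delta r]$. By Lemma 1(i), the state eventually lies in $B_2$. ∎

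### B.5 Proof of Theorem 1

(i) On $B_i$, Assumption 3 and (1) give, for every $a>1$,
$$
Q_i^a\le\ell+(1+\delta)r<v-r\le Q_i^1 .
$$
So action 1 is player $i$'s only greedy action there, and a move in which she is greedy does not leave $B_i$.

Propositions 1 and 2 lead from any state to $B_2$. With the players exchanged, they lead on to $B_1$ by moves in which player 2 is greedy. Thus basic moves lead from every state into $B=B_1\cap B_2$.

In $B$ the only free move is $(1,1)$. It stays in $B$, and both targets equal $v$. By Lemma 1(i), each recurrent state in $B$ has $|Q_i^1-v|\le r$ for both players, and so lies in $S^{NE}$. If player $i$ mutates to $b>1$ at such a state, her target is within $\delta r$ of $\ell$, by Lemma 1(ii). Assumption 2 then keeps $Q_i^b$ within $(1+\delta)r$ of $\ell$, while her opponent plays greedily. So no basic move leaves $B$, and Lemma 2 proves (i).

(ii) Let $B^0\subseteq B$ be the set where $Q_i^b=\ell$ for both players and all $b>1$. By Assumption 4, every recurrent state in $B$ has $Q_1^1=Q_2^1=v$. So the only recurrent state in $B^0$ is $s^{NE}$. A single mutation there has target $\ell$ and leaves the mutant's value at $\ell$. Hence no basic move leaves $B^0$.

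To reach $B^0$, start at a recurrent state in $B$, and fix $i$ and $b>1$. Alternate one mutation of player $i$ to $b$ with free moves back to a recurrent state. Her opponent always plays 1, so $Q_i^1$ stays at $v$, and $Q_i^b$ is her only value that changes. It therefore runs through the same values as under repetition of $b$ against 1, whose target is $\ell$. By Assumption 4, it reaches $\ell$. No other value of an action above 1 has changed for either player, so treating the pairs $(i,b)$ in turn leads into $B^0$.

Lemma 2 gives $\mu_\varepsilon(s^{NE})=1-O(\varepsilon)$. Since $s^{NE}$ is accessible from every state, the stationary distribution is unique. ∎

## Appendix C. Why the Stall Margin Matters

This example is not part of the proof. It shows that the grid bound of XZ does not suffice for rules whose stall margins all exceed $r$.

Take the integer grid with upper bound $930$, and let $\delta=0.9$ and $r=10$. The payoffs are
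$$
u(1,\cdot)=(30,63,93),\qquad u(2,\cdot)=(0,60,93),\qquad u(3,\cdot)=(0,0,90).
$$
Let $h(x)=\lceil x\rceil$, except that $h(627.9)=635$ and $h(634.5)=631$. Set $q^+=h(Q^*)$, with these exceptions:

- if $Q^*=930$, then $300$ goes to $631$ and $270$ goes to $635$;
- if $Q^*\in\{270,\,567.9\}$, then $900$ goes to $899$ and $635$ goes to $634$.

Each exception moves strictly toward $Q^*$, and repeated updating settles at $h(Q^*)$ within two steps. Assumptions 1 and 5–10 of XZ hold, with the fixed point given by (2).

Let $T$ be the set where $Q_i^1=631$, $Q_i^2\ge634$ and $Q_i^3=572$ for both players. The free move $(2,2)$ sends all of $T$ to the state $t\in T$ with $Q_1^2=Q_2^2=635$. A single mutation at $t$ leaves the mutant's values unchanged, and sends her opponent's value of action 2 to $634$ or $930$. So no basic move leaves $T$.

From $s^{NE}$, the double mutation $(3,3)$ leads to the absorbing state $s_1$ where both players have values $(300,270,900)$. From there, play $(1,3)$, $(3,1)$ and $(2,3)$, each followed by the free move $(3,3)$. Then play $(3,2)$, followed by the free move $(2,3)$. These moves are basic and end in $T$.

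By (3), each transient state of $T$ has mass $\lesssim\varepsilon\mu(t)$. Using (3) again,
$$
\varepsilon^2\mu(s^{NE})\lesssim\operatorname{inflow}(s_1)=\operatorname{outflow}(s_1)\lesssim w(s_1)\lesssim\operatorname{inflow}(T)=\operatorname{outflow}(T)\lesssim\varepsilon^2\mu(t).
$$
Hence $\mu_\varepsilon(s^{NE})$ does not tend to one.
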